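# Timing Moving Target Defense with Noisy Alarms: A Sharp Three-Quarters Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) trades the cost of migration against the time an attacker spends in control. In the Stackelberg timing model of Li and Zheng, the defender receives no feedback, and its total cost is linear in the horizon. We determine the asymptotically optimal cost when the defender also sees noisy alarms. Alarms arrive at rate $\mu+\kappa u$, where $u$ is the attacker's effort rate, and costs are discounted at rate $1/H$. Migration costs are arbitrary positive numbers, and attack times are finite with distribution functions that are $O(x)$ near zero. Defense periods and attack speeds are unrestricted. We prove that, as $H\to\infty$, the optimal strong Stackelberg cost is asymptotic to
$$(8\mu\Gamma^2/\kappa^2)^{1/4}H^{3/4},$$
where $\Gamma$ depends only on the migration costs and attack times. The same formula gives the least sum of worst-case loss and peacetime migration cost. The optimum is approached by a rule that stores one real number and scales all periods in proportion to it. The lower bound covers all history-dependent strategies. We find $\Gamma$ in closed form for exponential attack times with equal migration costs. In general, we give a rule, computable in polynomial time, that is asymptotically within a factor $\sqrt6$ of optimal.

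## I. Introduction

A moving target defense must decide where to move and when to move [3]. Frequent migration is expensive, while rare migration lets a successful intruder stay for a long time. Li and Zheng [1] optimized the two decisions jointly, in a Stackelberg game with configuration-dependent migration costs and attack times. Their defender observes nothing about the attack. It therefore pays a positive cost per unit time, however long the game lasts.

A defender usually does observe something, such as failed logins, crashes or intrusion alerts. It is natural to let these events affect the timing. However, most alarms are false, and a persistent attacker can slow down until its own alarms disappear among the false ones. How much are alarms worth against such an attacker, and how should they set the time of the next migration?

A rough calculation suggests an answer. Over a horizon $H$, the number of false alarms fluctuates by about $\sqrt H$, so the attacker can hide effort of that order. Each unit of effort buys control time proportional to the defense period $\tau$. Balancing the loss $\tau\sqrt H$ against the migration cost $H/\tau$ gives a total of order $H^{3/4}$. This calculation ignores attackers that accept some exposure, and defenders that change their periods as evidence accumulates. We prove that the exponent is nevertheless correct, and we find the leading constant.

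We use two criteria. The first is the Stackelberg cost, in which the attacker maximizes its control time and ties favor the defender. The second adds the worst-case loss to the migration cost paid when no attack takes place. It requires no assumption about the attacker's motives. Neither criterion charges for the extra migrations that a purely disruptive attacker can provoke. Against such an attacker, linear cost is unavoidable (Proposition 1).

Our contributions are as follows. They hold in the model of Section III, for a fixed system as $H\to\infty$.

- We determine the optimal cost under both criteria up to a factor $1+o(1)$. Any detector with $\kappa>0$ lowers it from order $H$ to order $H^{3/4}$, so the cost per unit time tends to zero.
- We give a timing rule that approaches this optimum. Its choice of destinations does not depend on the detector or on the horizon.
- We construct a low-and-slow attack that forces the matching bound on every defense strategy. The attack sees no alarms and does not need to know the defender's strategy.
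- We compute the constant exactly for exponential attack times with equal migration costs, and within an absolute factor in general.

Section II discusses earlier work, and Section III defines the game. Section IV states and proves the main theorem. Section V gives explicit strategies, and Section VI concludes.

## II. Related Work

Stackelberg models of MTD began with independent [4] and Markovian [5] choices of configuration at fixed times. Li and Zheng [1] added configuration-dependent periods. Li, Shen and Zheng [2] added attacker types and allowed arbitrary transition matrices. The defender in these models receives no attack feedback. In FlipIt [6], a player receives feedback at most when it moves. We keep the costs and attack times of [1] and add a detector. We also allow history-dependent and destination-dependent periods, and an attacker that changes its speed and targets within a period.

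Prakash and Wellman [7] studied MTD with imperfect probe detection by simulating games between heuristic strategies. Hammar and Stadler [8] proved threshold properties of best responses in a zero-sum stopping game with noisy alerts. We know of no earlier determination of the optimal cost of alarm-driven migration over all strategies.

The fact that activity of order $\sqrt H$ can be hidden in noise is the square-root law of covert communication [9]. Ramtin, Nain and Towsley [10] derive a corresponding scale for sequential change detection. In their setting the defender stops once. Ours repeatedly chooses how much a successful attack will be worth.

Several of our ideas come from repeated moral hazard. Radner [11] showed that noisy monitoring can discipline a patient agent. The state variable of our rule is a promised utility in the sense of Spear and Srivastava [12] and Sannikov [13]. Sugaya and Wolitzky [14] bound incentives in repeated games through the variance of a likelihood ratio, a quantity that also drives our lower bound. Our attacker tunes itself by online gradient descent [15]. The explicit strategies of Section V equalize the attacker's return over a set of destinations, as in [1].

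## III. MTD Game Model and Problem Formulation

### A. System Model

**System Configurations:** There is a set $S$ of $n$ configurations. Migration from $i$ to $j$ is instantaneous and costs $m_{ij}>0$, also when $i=j$. An attack on $j$ needs a finite random amount of effort, its *attack time*, with distribution function $A_j$. We assume
$$b_j:=\inf_{x>0}\frac{x}{A_j(x)}>0 .$$
For an exponential or constant attack time, $b_j$ is the mean. We write $b(B)=\sum_{j\in B}b_j$.

**Attack Model:** In each defense period, the attacker divides its effort among countably many attacks. Each attack has a target and its own independent attack time, which is not known in advance. It succeeds when the effort invested in it reaches that time, provided that its target is the current configuration. The system is compromised from the first success until the next migration. A migration erases all progress.

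The attacker observes migrations, all configurations before the current one, its own successes and all alarms. Its strategy $\sigma$ may be randomized and history-dependent. Its total effort rate $u(t)$ is bounded by a constant that may depend on $\sigma$. We write $\sigma_0$ for the idle strategy. The attacker of [1] runs one attack per period at rate $u=1$.

**Alarm Model:** Alarms form a counting process $N$ with intensity $\mu+\kappa u(t)$, where $\mu,\kappa>0$. The defender cannot tell true alarms from false ones and does not observe compromises.

**Defense Model:** A strategy $\pi$ chooses migration times $0=t_0\le t_1\le\cdots$ and configurations $s_1,s_2,\dots$, starting from a given $s_0$. At time $t_k$, the system moves from $s_k$ to $s_{k+1}$. The choices may depend on past alarms and private randomness in any way. We require only that $t_k\to\infty$ almost surely, and we allow $t_k=\infty$. Unlike [1], we impose no upper or lower limit on a period.

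**Stackelberg Game:** The defender commits to $\pi$, and the attacker responds. The loss and the migration cost are
$$L(\pi,\sigma)=\mathbb E\int_0^\infty e^{-t/H}\mathbf 1\{\text{compromised at }t\}\,dt,\qquad C(\pi,\sigma)=\mathbb E\sum_{k\ge0}e^{-t_k/H}m_{s_ks_{k+1}} .$$
These are the expected totals over an exponential horizon with mean $H$. As in [1], the attacker seeks control time and the defender pays for both terms. Let $L^*(\pi)=\sup_\sigma L(\pi,\sigma)$.

### B. Defender's Problem

The *Stackelberg cost* and the *guaranteed cost* are
$$V_{\rm S}(H)=\inf_\pi\ \lim_{\delta\downarrow0}\ \inf\{L(\pi,\sigma)+C(\pi,\sigma):L(\pi,\sigma)\ge L^*(\pi)-\delta\},$$
$$V_{\rm G}(H)=\inf_\pi\,[L^*(\pi)+C(\pi,\sigma_0)] .$$
The first is the strong Stackelberg value, written so that an exact best response need not exist.

**Proposition 1.** *There are $c_0>0$ and an attacker $\sigma_1$ with $u=1$ such that $L(\pi,\sigma_1)+C(\pi,\sigma_1)\ge c_0H$ for all $\pi$ and $H$. In particular, a strategy that ignores alarms costs at least $c_0H$ under both criteria.*

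*Proof.* In each period, let $\sigma_1$ run one attack on every configuration at rate $1/n$, continuing after a success. The periods are then independent of the attack times. Choose $t_*$ with $A_j(t_*/n)\ge1/2$ for all $j$. After age $t_*$, the system is compromised with probability at least $1/2$. A period of length $\tau$ therefore costs at least $c_0\int_0^\tau e^{-t/H}dt$, discounted to its start, where $c_0=\min\{1/2,\min_{ij}m_{ij}/t_*\}$. Summing over periods gives the first claim. If $\pi$ ignores alarms, then $C(\pi,\sigma)$ does not depend on $\sigma$, which gives the second. ∎

## IV. Optimal MTD Strategies

We first define the constant $\Gamma$ through a problem with no alarms and no horizon. A feasible solution of that problem yields a defense strategy. A feasible solution of its dual yields an attack.

### A. The Migration Index and the Main Theorem

A *plan* is a deterministic schedule of effort for one period, followed until the first success. Its total scheduled rate $u(t)$ is bounded and vanishes after a finite time. If the configuration is $j$, let $f_j(t)$ be the probability of success by age $t$. The expected effort rate at that age is $v_j(t)=u(t)(1-f_j(t))$.

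A *profile* is a finite nonnegative linear combination of such pairs $(f,v)$. Profiles form a convex cone $\mathcal P$. A plan can be delayed, or stretched by a factor $\ell>0$. Stretching turns $(f(t),v(t))$ into $(f(t/\ell),v(t/\ell)/\ell)$.

The cone contains *slow profiles*, for which every $f_j(\infty)$ is as large as desired and every $\int v_j^2$ is as small as desired. To obtain one, take a plan that can succeed in every configuration, multiply its profile by a large constant, and stretch it.

A *scheme* specifies, for each previous configuration $i$:

- a law of a destination $J$ and a bounded nominal period $T\ge0$, with expectation $\mathbb E_i$ and $\mathbb E_iT>0$;
- bounded measurable *tariffs* $z_{ij}(t)\ge0$ such that
$$\mathbb E_i\int_0^Tf_J(t)\,dt\le\mathbb E_i\int_0^Tz_{iJ}(t)v_J(t)\,dt\qquad\text{for all }(f,v)\in\mathcal P. \tag{1}$$

Condition (1) says that the charge for any attack effort covers the control time it buys. We require the chain on configurations to be unichain, and write $\xi$ for its stationary distribution. The *index* of the scheme is
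$$\frac{\sum_i\xi_i\,\mathbb E_im_{iJ}}{\sum_i\xi_i\,d_i},\qquad\text{where }d_i=\mathbb E_i\int_0^T\Big(1-\frac{z_{iJ}(t)^2}{4}\Big)dt. \tag{2}$$
The index is infinite if the denominator is not positive. The quadratic term will account for the noise that false alarms add to the charges. The *migration index* $\Gamma$ is the infimum of (2) over all schemes.

**Theorem 1.** *Fix a system as in Section III. Then $0<\Gamma<\infty$, and the following hold as $H\to\infty$.*

*(a) Both $V_{\rm S}(H)$ and $V_{\rm G}(H)$ equal*
$$(1+o(1))\Big(\frac{8\mu\Gamma^2}{\kappa^2}\Big)^{1/4}H^{3/4}.$$

*(b) For each fixed $x>0$,*
$$\inf\{C(\pi,\sigma_0):L^*(\pi)\le xH^{3/4}\}=(1+o(1))\,\frac{\Gamma\sqrt{\mu/2}}{\kappa x}\,H^{3/4}.$$

*(c) The formula for $V_{\rm G}$ and part (b) remain true if attackers are limited to $u\le1$, or cannot see alarms, or both. The upper bound on $V_{\rm S}$ remains true under the limit $u\le1$.*

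Throughout the proof, we write
$$K_\gamma=\frac{\gamma\sqrt{\mu/2}}{\kappa}\,H^{3/2},$$
so the leading term in (a) is $2\sqrt{K_\Gamma}$. Asymptotic estimates may depend on the system and on parameters fixed before $H$. They are uniform over strategies and histories.

For $h\in\mathbb R^n$, put $\tilde m_{ij}=m_{ij}+h_j-h_i$. By summation by parts, replacing $m$ by $\tilde m$ changes the discounted cost of any initial sequence of migrations by at most $2\|h\|_\infty$.

We use two standard facts about a counting process with bounded intensity $\lambda_t$ [16].

1. For bounded predictable $\varphi$ and a bounded stopping time $\tau$, the integral $\int_0^\tau\varphi\,(dN-\lambda\,dt)$ has mean zero and second moment $\mathbb E\int_0^\tau\varphi^2\lambda\,dt$.
2. Let $\varphi>0$ be bounded, predictable and equal to one after a fixed time. Changing the intensity to $\lambda\varphi$ has likelihood ratio
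$$\exp\Big(-\int_0^\tau\lambda_t(\varphi_t-1)\,dt\Big)\prod_{\text{alarms }t\le\tau}\varphi_t \tag{3}$$
at any stopping time $\tau$. In particular, (3) has mean one.

### B. Solving the Dual Problem

We begin with a simple family of tariffs.

**Proposition 2.** *Let $B\subseteq S$ be nonempty, let $J=j$ with probability $b_j/b(B)$ for $j\in B$, and let $T$ be constant. Then $z(t)=\beta(T-t)^+$ satisfies (1) with $\beta=2/b(B)$. For exponential attack times, $\beta=1/b(B)$ suffices.*

*Proof.* Fix a plan. Let $G(x)$ be its probability of success within the first $x$ units of scheduled effort, averaged over $J$. It is enough to prove
$$G(x)\le\beta\int_0^x(1-G(s))\,ds .$$
Indeed, this says that $\mathbb Ef_J(t)\le\beta\int_0^t\mathbb Ev_J$, and integration over $t\in[0,T]$ gives (1).

Write $b=b(B)$. An attack on $j\in B$ with effort $e$ succeeds with probability at most $(b_j/b)(e/b_j)$. The union bound gives $G(s)\le s/b$. Integrating $1-G(s)\ge1-s/b$ up to $bG(x)\le x$ yields at least $bG(x)/2$.

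For exponential attack times, Jensen's inequality gives $1-G(s)\ge e^{-s/b}$. Integrating up to $-b\ln(1-G(x))\le x$ yields at least $bG(x)$. ∎

A *certificate* for $\gamma>0$ consists of $h\in\mathbb R^n$ and a profile $(f^i,v^i)$ for each $i$, such that
$$\tilde m_{ij}\ge\gamma\int_0^T\big(1-f^i_j+(v^i_j)^2\big)\,dt\qquad\text{for all }i,j\text{ and }T\ge0. \tag{4}$$

**Proposition 3.** *If $\gamma$ has a certificate, then $\gamma\le\Gamma$. Every $\gamma\in(0,\Gamma)$ has a certificate.*

*Proof.* Take a certificate and a scheme. By (1) and $zv\le v^2+z^2/4$, inequality (4) implies $\mathbb E_i\tilde m_{iJ}\ge\gamma d_i$. Averaging with $\xi$ cancels $h$ and proves the first claim.

For the second claim, suppose that $\gamma$ has no certificate. We show that $\Gamma\le\gamma$.

**Step 1: a stationary measure.** For a choice of $h$ and profiles, let $\psi(i,j,T)$ be the left side of (4) minus the right side, divided by $1+T$. It extends continuously to $T=\infty$, with value $\gamma(f^i_j(\infty)-1)$. It is concave in the choice of $h$ and profiles, and for every choice it is negative somewhere.

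The minimax theorem [17] allows us to exchange a minimum over a compact convex set with a supremum over a convex set, when the payoff is continuous and affine in the first variable and concave in the second. Apply it to probability measures on $S\times S\times[0,\infty]$. We obtain a probability measure $\chi_0$ with $\int\psi\,d\chi_0\le0$ for every choice of $h$ and profiles.

With $h=0$ and slow profiles, $\psi\ge-\gamma$ everywhere and $\psi$ is arbitrarily large at $T=\infty$. Thus $\chi_0$ has no mass there. The measure $\chi=\chi_0/(1+T)$ is nonzero, and $\int(1+T)\,d\chi=1$. Since $h$ is arbitrary, the two marginals of $\chi$ on $S$ agree.

Put $w_{ij}(t)=\chi(\{(i,j)\}\times(t,\infty))$. Taking the supremum over profiles gives
$$\int m_{ij}\,d\chi\le\gamma\Big(\int T\,d\chi-\sum_iQ_i\Big),\qquad Q_i=\sup_{(f,v)\in\mathcal P}\sum_j\int w_{ij}(f_j-v_j^2)\,dt. \tag{5}$$
Each $Q_i$ is nonnegative and finite. The bracket in (5) is positive because all $m_{ij}$ are positive.

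**Step 2: tariffs.** Fix $i$, and use the inner product $\langle z,v\rangle=\sum_j\int w_{ij}z_jv_j\,dt$. Consider the convex set of all $v$ that belong to a profile with $\sum_j\int w_{ij}f_j=1$. If it is empty, put $z_i=0$.

Otherwise, optimizing over multiples of a profile shows that $\|v\|^2\ge1/(4Q_i)$ on this set. Let $v^*\ge0$ be the point of least norm in its closure, and put $z_i=v^*/\|v^*\|^2$. Then $\langle z_i,v\rangle\ge1$ on the set. In either case,
$$\sum_j\int w_{ij}f_j\le\sum_j\int w_{ij}z_{ij}v_j\quad\text{on }\mathcal P,\qquad\sum_j\int w_{ij}z_{ij}^2\le4Q_i. \tag{6}$$

**Step 3: bounded periods and tariffs.** Let $\zeta_{ij}=w_{ij}z_{ij}$, which is integrable by the Cauchy–Schwarz inequality. Put $\bar p_j=b_j/b(S)$ and $\beta=2/b(S)$. For $\alpha,\delta,R>0$ and $0\le t<R$, define
$$w'_{ij}(t)=\frac1\delta\int_t^{t+\delta}w_{ij}+\alpha\bar p_i\bar p_j,\qquad\zeta'_{ij}(t)=\frac1\delta\int_t^{t+\delta}\zeta_{ij}+\alpha\bar p_i\bar p_j\beta(R-t).$$
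The functions $w'_{ij}$ are the tails of a measure $\chi'$. It is obtained from $\chi$ by replacing $T$ with $\min\{(T-D)^+,R\}$, where $D$ is uniform on $[0,\delta]$, and adding mass $\alpha\bar p_i\bar p_j$ at $(i,j,R)$. Its marginals agree, and every pair $(i,j)$ has positive mass. Conditioning on $i$ therefore gives an irreducible chain whose stationary distribution is proportional to the marginal. The tariffs $z'=\zeta'/w'$ are bounded.

To check (1), take a plan. We may stop it at age $R$ without changing either side. Delay it by $D$, apply (6), and average over $D$. This covers the first terms of $w'$ and $\zeta'$. Proposition 2 covers the second terms. Hence we have a scheme.

The function $\zeta^2/w$ is convex and positively homogeneous, so
$$\sum_{ij}\int_0^Rw'_{ij}(z'_{ij})^2\le4\sum_iQ_i+\alpha\beta^2R^3/3 .$$
Let $\alpha\to0$, and then $\delta\to0$ and $R\to\infty$. The integrals of $m_{ij}$ and $T$ under $\chi'$ converge to those under $\chi$. By (5), the indices of these schemes have upper limit at most $\gamma$. ∎

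### C. The Timing Algorithm

Algorithm 1 maintains an *allowance* $W$, which bounds the control time that any attacker can still obtain in expectation. Periods are proportional to $W$. Each alarm lowers $W$ according to the tariff, and the expected contribution of false alarms is refunded. When $W$ is unusually large, the algorithm ignores alarms for a period and deducts the largest possible expected loss.

Let $\Delta(i,\ell)$ be the supremum over attackers of the expected loss in a period of length $\ell T$ in configuration $J$, discounted to its start. Here $(J,T)$ has the law that the scheme assigns to $i$. Without a speed limit, $\Delta(i,\ell)=\mathbb E_i\int_0^{\ell T}e^{-t/H}dt$.

> **Algorithm 1: Alarm-driven migration**
>
> Input: a scheme and $W_0\in(0,H^{4/5}]$. Set $W=W_0$ and $i=s_0$. Repeat:
>
> 1. Set $\ell=\kappa W/\sqrt{2\mu H}$. Draw $(J,T)$ from the law for $i$, and migrate to $J$.
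> 2. If $W\le H^{4/5}$, the period is *monitored*. End it at age $\ell T$ or at its $\lceil H^{3/8}\rceil$-th alarm, whichever comes first. With $\tau$ its length, set
> $$X=\frac\ell\kappa\int_0^\tau z_{iJ}(t/\ell)\,(dN_t-\mu\,dt).$$
> 3. If $W>H^{4/5}$, the period is *unmonitored*. End it at age $\tau=\ell T$, and set $X=\Delta(i,\ell)$.
> 4. Set $W\leftarrow e^{\tau/H}(W-X)$ and $i\leftarrow J$.

**Proposition 4.** *Fix $\gamma$ and a scheme with index less than $\gamma$. For all large $H$ and all $W_0\in(0,H^{4/5}]$, Algorithm 1 defines a strategy $\pi$ with*
$$L^*(\pi)=W_0,\qquad C(\pi,\sigma_0)\le\frac{K_\gamma}{W_0}+H^{-1/20}W_0+O(1).$$
*Moreover, $L^*(\pi)$ is approached by attackers $\sigma$ with $C(\pi,\sigma)=C(\pi,\sigma_0)$. The same holds under the limit $u\le1$, with $\Delta$ computed under that limit.*

*Proof.* Let $R$ bound $T$, and let $W'$ denote the allowance after one period.

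**Step 1: the allowance stays positive and bounded.** In a monitored period, $\ell=O(H^{3/10})$ and
$$|X|/W=O\big(H^{-1/2}(H^{3/8}+\ell)\big)=O(H^{-1/8}). \tag{7}$$
Hence $W/2\le W'\le2W$.

In an unmonitored period with $W\le2H^{4/5}$, we have $\ell=\Theta(H^{3/10})$. The attacker of Proposition 1 shows that $\Delta=\Theta(\ell)$. Since $W'=W-\Delta+O(W\ell/H)$, we get
$$W/2\le W'\le W-\Delta/2. \tag{8}$$
By induction, $0<W\le2H^{4/5}$ always.

A bounded time interval contains finitely many alarms, and $W$ does not decrease in a monitored period without alarms. So $W$ is bounded away from zero on that interval, and only finitely many periods in it end early. Since $\mathbb E_iT>0$ for every $i$, it follows that $t_k\to\infty$ almost surely.

**Step 2: the loss.** Condition on the history at the start of a period. We claim that $\mathbb EX$ is at least the expected loss in that period, discounted to its start. For an unmonitored period, this is the definition of $\Delta$.

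For a monitored period, run the attacker in a fictitious period with no success and no migration. Stop its effort at the $\lceil H^{3/8}\rceil$-th alarm or at age $\ell R$, whichever comes first. This produces a random plan that is independent of $(J,T)$ and of the attack times. Couple the real period to the fictitious one until the first success or migration.

Let $(f,v)$ be the profile of this plan and $t^*$ its success time. The real loss is at most $(\ell T-t^*)^+$. All effort of the plan before $\min\{t^*,\ell T\}$ is also spent in the real period. Apply (1) to the plan stretched by $1/\ell$, and average over the plan. This gives
$$\mathbb E[\text{loss}]\le\mathbb E\int_0^{\ell T}f_J\,dt\le\ell\,\mathbb E\int_0^{\ell T}z_{iJ}(t/\ell)v_J(t)\,dt\le\ell\,\mathbb E\int_0^\tau z_{iJ}(t/\ell)u(t)\,dt=\mathbb EX .$$

The update in line 4 telescopes:
$$\sum_{l<k}e^{-t_l/H}X_l=W_0-e^{-t_k/H}W_k .$$
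The expectation of the right side tends to $W_0$ by Step 1. Hence $L(\pi,\sigma)\le W_0$ for every $\sigma$.

The attacker can compute $W$ from its observations. Suppose it idles in monitored periods and obtains at least $(1-\delta)\Delta$ in each unmonitored period. Then $\mathbb EX=0$ in monitored periods, so its total is at least $(1-\delta)W_0$. Its alarms are all ignored, so the migrations have the same law as under $\sigma_0$.

**Step 3: the migration cost.** The chain is unichain and its index is below $\gamma$. Its Poisson equation [18] therefore gives $h$ and $\eta>0$ with
$$\mathbb E_i\tilde m_{iJ}=\gamma d_i-\eta\qquad\text{for all }i. \tag{9}$$
Put $\Phi(W)=K_\gamma/W+H^{-1/20}W$. We show that, under $\sigma_0$, every period satisfies
$$\mathbb E\big[\tilde m_{iJ}+e^{-\tau/H}\Phi(W')\big]\le\Phi(W). \tag{10}$$

*Case 1: a monitored period.* Put $x=X/W$. Then
$$\mathbb Ex=0,\qquad\mathbb Ex^2\le\frac{\ell}{2H}\,\mathbb E_i\int_0^Tz_{iJ}^2\,dt .$$
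Given $(J,T)$, the period ends early with probability at most $\mu\ell R/H^{3/8}=o(1)$. Thus $\mathbb E\tau=(1-o(1))\ell\,\mathbb E_iT$. By (7),
$$\frac{e^{-2\tau/H}}{1-x}=1+x+(1+o(1))x^2-(2+o(1))\frac\tau H .$$
Since $2K_\gamma\ell/(HW)=\gamma$, we obtain
$$\mathbb E\Big[e^{-\tau/H}\frac{K_\gamma}{W'}\Big]=\frac{K_\gamma}{W}\,\mathbb E\frac{e^{-2\tau/H}}{1-x}\le\frac{K_\gamma}{W}-\gamma d_i+o(1).$$
Also $\mathbb E[e^{-\tau/H}W']=W$. Together with (9), this proves (10) for large $H$.

*Case 2: an unmonitored period.* On $[H^{4/5}/2,\infty)$, we have $\Phi'\ge H^{-1/20}-O(H^{-1/10})\ge H^{-1/20}/2$. By (8), $\Phi$ falls by $\Omega(H^{1/4})$. This exceeds $\tilde m_{iJ}$ for large $H$, which proves (10).

Summing (10) with discounting gives $C(\pi,\sigma_0)\le\Phi(W_0)+2\|h\|_\infty$. ∎

### D. The Matching Attack

Fix $\gamma\in(0,\Gamma)$ and $\Lambda>2$. We need a certificate with some slack. Take a certificate for some $\gamma_1\in(\gamma,\Gamma)$ and multiply its $h$ by $\gamma/\gamma_1$. It then satisfies (4) for $\gamma$ with slack at least $(1-\gamma/\gamma_1)\min_{ij}m_{ij}$. Add a slow profile to each $(f^i,v^i)$. This gives $\eta>0$ and $R<\infty$ such that all plans involved end by age $R$, and
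$$\tilde m_{ij}\ge\eta+\gamma\int_0^T\big(1-f^i_j+(v^i_j)^2\big)dt\quad\text{for all }i,j,T,\qquad f^i_j(R)\ge4\Lambda^2. \tag{11}$$

Put $V=2\sqrt{K_\gamma}$ and $\varepsilon=V/H=\Theta(H^{-1/4})$. Algorithm 2 attacks in only a small fraction of the periods. Its variable $y$ stands in for the square root of the likelihood ratio that the defender could compute. The attack learns this quantity from the pace of migration.

> **Algorithm 2: Low-and-slow attack**
>
> Set $y=1$. In each period, with previous configuration $i$:
>
> 1. Set $\ell=\gamma/(\varepsilon y)$ and $q=\varepsilon/y$.
> 2. Write $(f^i,v^i)$ as a combination of plans $a$ with coefficients $c_a$. With probability $qc_a$, run plan $a$ stretched by $\ell$. With the remaining probability, do nothing.
> 3. When the period ends, observe its length $\tau$ and its configuration $j$. Set $T=\min\{\tau/\ell,R\}$ and
> $$F=\int_0^Tf^i_j\,dt,\qquad U=\int_0^T\big(1+(v^i_j)^2\big)dt,\qquad G=\frac{2F-U}{y}.$$
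> 4. Replace $y$ by the point of $[1/\Lambda,\Lambda]$ nearest to $y-\varepsilon G$.

For large $H$, the probabilities in line 2 sum to less than one. The effort rate is $O(1/\ell)=O(H^{-1/4})$.

For any attacker $\sigma$, let $\sigma^+$ run $\sigma$ and Algorithm 2 side by side on separate attacks. Neither part is told of the other's successes.

**Proposition 5.** *For all large $H$, every $\pi$ and every $\sigma$ satisfy*
$$L(\pi,\sigma^+)+C(\pi,\sigma)\ge(1-2/\Lambda)V-2\|h\|_\infty .$$

*Proof.* Fix the private randomness of $\pi$ and $\sigma$, including the attack times of the attacks of $\sigma$. We average over it at the end. The migrations, the effort of $\sigma$ and the variable $y$ are now functions of the alarm history. All expectations below are under $\sigma$ alone. Its alarm intensity satisfies $\lambda_t\ge\mu$.

Condition on the history at the start of a period. This fixes $i$, $j$ and $y$. Write $f=f^i_j$ and $v=v^i_j$. Let $\omega$ consist of a plan chosen in line 2 and its attack times. Let $\nu$ be its law, which has total mass $O(\varepsilon)$. Each $\omega$ determines an effort rate $u^\omega(t)=O(1/\ell)$, which vanishes after $R\ell$, and a success time $t^\omega$. By construction,
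$$\int u^\omega(t)\,d\nu=\frac q\ell\,v(t/\ell),\qquad\nu(t^\omega\le t)=qf(t/\ell). \tag{12}$$

Let $Y^\omega$ be the likelihood ratio (3) for $\varphi_t=1+\delta^\omega_t$, where $\delta^\omega_t=\kappa u^\omega(t)/\lambda_t$. The likelihood ratio of $\sigma^+$ against $\sigma$ for this period is
$$Y=1+\int(Y^\omega-1)\,d\nu .$$
Let $r^2$ be the product of these ratios over earlier periods, and put $r'=r\sqrt Y$. Under $\sigma^+$, the expected loss in this period, discounted to its start, is at least
$$g=\mathbb E\int Y^\omega\int_0^\tau e^{-t/H}\mathbf 1\{t^\omega\le t\}\,dt\,d\nu .$$

Define $\Psi(r,y)=Vr-\gamma(r-y)^2/(2\varepsilon)$, and let $y'$ be the updated value of $y$. We prove that, whenever $r\in[1/\Lambda,\Lambda]$,
$$\tilde m_{ij}+r^2g+\mathbb E\big[e^{-\tau/H}\Psi(r',y')\big]\ge\Psi(r,y). \tag{13}$$
Write $\rho=r/y$.

**Step 1: one attempt is almost invisible.** Let $a=\pm\sqrt\ell$. Applying (3) with $\varphi=(1+\delta^\omega)^a$ shows that
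$$(Y^\omega)^a\exp\Big(-\int_0^\tau\lambda_t\big[(1+\delta^\omega_t)^a-1-a\delta^\omega_t\big]dt\Big)$$
has mean one. Since $|a|\delta^\omega_t=o(1)$, the integral is $O(a^2\int(u^\omega)^2dt)=O(1)$. Thus $\mathbb E(Y^\omega)^{\pm\sqrt\ell}=O(1)$.

Put $d=\ell^{-1/4}$ and $\Xi^\omega=(|Y^\omega-1|-d)^+$. Then
$$\mathbb E(\Xi^\omega)^2\le\mathbb E\big[(Y^\omega)^2;\,Y^\omega>1+d\big]+\Pr(Y^\omega<1-d)=O\big(e^{-\ell^{1/4}/2}\big). \tag{14}$$
This is smaller than every power of $1/H$. Moreover, $|\sqrt Y-1|\le|Y-1|\le d+\int\Xi^\omega d\nu$.

**Step 2: the evidence left by the attack.** For two outcomes $\omega,\omega'$, put
$$I=\frac{\kappa^2}{\mu}\int_0^\tau u^\omega u^{\omega'}dt=O(1/\ell).$$
Applying (3) with $\varphi=(1+\delta^\omega)(1+\delta^{\omega'})$ and using $\lambda_t\ge\mu$ gives $\mathbb E[Y^\omega Y^{\omega'}e^{-I}]\le1$. By (14),
$$\mathbb E[Y^\omega Y^{\omega'}]-1\le\mathbb E[Y^\omega Y^{\omega'}I]\le\mathbb EI+o(1/\ell).$$
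Integrate over $\omega$ and $\omega'$, using $\mathbb EY^\omega=1$ and (12):
$$\mathbb E(Y-1)^2\le\frac{\kappa^2q^2}{\mu\ell}\Big(\mathbb E\int_0^Tv^2\,dt+o(1)\Big)=O(H^{-3/4}). \tag{15}$$
Since $\mathbb EY=1$ and $Y\ge1-O(\varepsilon)$,
$$1-\mathbb E\sqrt Y=\tfrac12\mathbb E(\sqrt Y-1)^2\le\tfrac{1+o(1)}8\,\mathbb E(Y-1)^2 .$$
Our choice $V^4=8\mu\gamma^2H^3/\kappa^2$ gives $Vr\kappa^2q^2/(8\mu\ell)=\gamma\rho$. Therefore
$$Vr\,(1-\mathbb E\sqrt Y)\le\gamma\rho\,\mathbb E\int_0^Tv^2\,dt+o(1). \tag{16}$$

**Step 3: the gain from the attack.** We compare $r^2g$ with
$$Vr\,\mathbb E\big[(1-e^{-\tau/H})\sqrt Y\big]=\varepsilon r\,\mathbb E\Big[\sqrt Y\int_0^\tau e^{-t/H}dt\Big].$$
Split both time integrals at age $R\ell$.

Before that age, we may replace $Y^\omega$, $\sqrt Y$ and $e^{-t/H}$ by one. The error is $o(1)$, by Step 1 and $\varepsilon\ell=O(1)$. The two contributions become $r^2q\ell\,\mathbb EF=\gamma\rho^2\mathbb EF$ and $\varepsilon r\ell\,\mathbb ET=\gamma\rho\,\mathbb ET$.

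After that age, use $Y^\omega\ge\frac12-\Xi^\omega$ and $\sqrt Y\le2+\int\Xi^\omega d\nu$. The time integrals are at most $H$, so by (14) the terms with $\Xi^\omega$ contribute $o(1)$. The remaining gain covers the remaining discount term, because (11) gives
$$\tfrac12r^2qf(R)\ge2\varepsilon r\rho\Lambda^2\ge2\varepsilon r .$$

Combining these estimates with (16) yields
$$r^2g+V\,\mathbb E[e^{-\tau/H}r']-Vr\ge\gamma\,\mathbb E[\rho^2F-\rho U]-o(1). \tag{17}$$

**Step 4: the error in $y$.** By (11), $\tilde m_{ij}\ge\eta+\gamma(U-F)$ for every outcome. Also,
$$\rho^2F-\rho U+U-F=(\rho-1)^2F+(\rho-1)(2F-U)\ge(r-y)G .$$
Hence (17) implies
$$\tilde m_{ij}+r^2g+V\,\mathbb E[e^{-\tau/H}r']-Vr\ge\eta+\gamma(r-y)\mathbb EG-o(1). \tag{18}$$

The quantity $G$ is bounded, and projection onto $[1/\Lambda,\Lambda]$ does not increase the distance to $r$. Thus
$$(r-y')^2\le(r-y)^2+2\varepsilon(r-y)G+O(\varepsilon^2).$$
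By (15), $\mathbb E(r'-r)^2=O(H^{-3/4})$. Replacing $r$ by $r'$ on the left therefore changes its expectation by $O(H^{-3/8})=o(\varepsilon)$. It follows that
$$\frac\gamma{2\varepsilon}\,\mathbb E\big[e^{-\tau/H}(r'-y')^2\big]-\frac\gamma{2\varepsilon}(r-y)^2\le\gamma(r-y)\mathbb EG+o(1).$$
Subtracting this from (18) proves (13), with margin $\eta-o(1)$.

**Step 5: summation.** Multiply (13) by $e^{-t_k/H}$ and sum over periods. Stop after $k$ periods or when $r$ first leaves $[1/\Lambda,\Lambda]$, whichever comes first. The initial potential is $\Psi(1,1)=V$.

The migration terms have expected sum at most $C(\pi,\sigma)+2\|h\|_\infty$. Since $r^2$ is the likelihood ratio of the past, the terms $r^2g$ have expected sum at most $L(\pi,\sigma^+)$.

The final potential is at most $Vr$. If $r$ has left the interval, then $r\le(1+r^2)/\Lambda$. The stopped likelihood ratio has mean one, so this case contributes at most $2V/\Lambda$. The other case contributes at most $V\Lambda\,\mathbb Ee^{-t_k/H}$, which tends to zero as $k\to\infty$. ∎

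*Proof of Theorem 1.* Proposition 6 below, which uses only Propositions 2 and 3, shows that $0<\Gamma<\infty$.

For $\gamma>\Gamma$, Proposition 4 with $W_0=\sqrt{K_\gamma}$ bounds both $V_{\rm S}$ and $V_{\rm G}$ by $(2+o(1))\sqrt{K_\gamma}$. Let $\gamma\downarrow\Gamma$. In the other direction, let $\gamma\uparrow\Gamma$ and $\Lambda\to\infty$ in Proposition 5. This gives
$$\inf_{\pi,\sigma}\,[L^*(\pi)+C(\pi,\sigma)]\ge(2-o(1))\sqrt{K_\Gamma}. \tag{19}$$
The left side is at most each of $V_{\rm S}$ and $V_{\rm G}$, which proves (a).

The upper bound in (b) follows from Proposition 4 with $W_0=xH^{3/4}$. For the lower bound, multiply all migration costs by $c=x^2H^{3/2}/K_\Gamma$, which does not depend on $H$. This multiplies $\Gamma$ by $c$. Then (19) gives $L^*(\pi)+c\,C(\pi,\sigma_0)\ge(2-o(1))xH^{3/4}$, and (b) follows.

For (c), restricting the attacker cannot increase $L^*$. The lower bounds on $V_{\rm G}$ and in (b) need only the attacker $\sigma_0^+$. It sees no alarms and has $u\le1$ for large $H$. The claim about $V_{\rm S}$ follows from the last sentence of Proposition 4. ∎

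## V. Explicit Strategies

We now construct schemes that can be computed from the numbers $b_j$ and $m_{ij}$ alone. Let $\Gamma_0$ be the value of the linear program
$$\max_{\gamma\ge0,\ h}\ \gamma\qquad\text{s.t.}\quad\sum_{j\in B}b_j(m_{ij}+h_j-h_i)\ge\gamma\,b(B)^2\quad\text{for all }i\in S,\ B\subseteq S. \tag{20}$$

**Proposition 6.** *Let $c=2$ in general, and $c=1$ for exponential attack times. Then $0<\Gamma_0<\infty$ and*
$$\Gamma_0/4\le\Gamma\le3c\,\Gamma_0/4 .$$
*Given rational $b_j$ and $m_{ij}$, a scheme of index $3c\Gamma_0/4$ can be found in polynomial time. With this scheme and a suitable $W_0$, Algorithm 1 is within a factor $\sqrt{3c}+o(1)$ of optimal under both criteria.*

*Proof.* Consider the finite semi-Markov decision process whose actions are the nonempty sets $B$. Action $B$ lasts $b(B)$ and moves to $j\in B$ with probability $b_j/b(B)$, at cost $m_{ij}$. Program (20) is its linear program for the least average cost. The optimum is positive and finite, and is attained by a deterministic choice of sets $B_i$ on one recurrent class [18]. Give every other state one of these sets. The resulting chain is unichain.

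The sets can be found by the ellipsoid method [19]. Indeed,
$$-\gamma\,b(B)^2=\min_x\,[\gamma x^2-2\gamma x\,b(B)],$$
so for each $i$ some most violated constraint is given by a lower level set of $j\mapsto\tilde m_{ij}$. Separation therefore reduces to sorting.

Use Proposition 2 with $\beta_i=c/b(B_i)$ and $T=2/\beta_i$. Then $d_i=2T/3=4b(B_i)/(3c)$, so the index is $3c\Gamma_0/4$.

For the lower bound, take an optimal $h$ in (20). Fix $i$ and number the configurations so that $\tilde m_{i1}\le\dots\le\tilde m_{in}$. The constraint for $B=\{1,\dots,j\}$ gives
$$\tilde m_{ij}\ge\Gamma_0(b_1+\dots+b_j).$$
Choose $x_j$ with $b'_j:=x_j/A_j(x_j)\le(1+\delta)b_j$. Divide time into consecutive windows of lengths $2b'_1,\dots,2b'_n$. Let plan $j$ spend effort $x_j$ on one attack on $j$, at a constant rate during window $j$. Give it coefficient $2/A_j(x_j)$.

The resulting profile has $v_j\le1$ everywhere, and $f_j=2$ after window $j$. The integrand in (4) is thus at most $2$ until that window ends, and at most $0$ afterwards. Its integral is at most $4(1+\delta)(b_1+\dots+b_j)$. We have a certificate for $\Gamma_0/(4(1+\delta))$, and Proposition 3 gives $\Gamma\ge\Gamma_0/4$.

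The last claim follows from Proposition 4 and (19), since the cost scales with the square root of the index. ∎

**Proposition 7.** *Suppose that the attack times are exponential with arbitrary means $b_j$, and that all migration costs equal $m$. Put $b=b(S)$. Then $\Gamma=3m/(4b)$, and both optimal costs are asymptotic to*
$$\Big(\frac{9\mu m^2}{2\kappa^2b^2}\Big)^{1/4}H^{3/4}.$$

*Proof.* The scheme in the previous proof with every $B_i=S$ has index $3m/(4b)$.

For the converse, put $\varphi(t)=(1-t/(2b))^+$, so that $\int_0^t\varphi=b(1-\varphi(t)^2)$. Run one attack on each $j$ at rate $\delta\varphi(t)b_j/b$, and give this plan coefficient $1/(1-e^{-\delta})$. By concavity of $1-e^{-x}$, the resulting profile has $f_j\ge1-\varphi^2$. It also has $v_j\le(1+\delta)\varphi$.

Since $\int\varphi^2=2b/3$, the integral in (4) is at most $(1+(1+\delta)^2)\,2b/3$. Take $h=0$, apply Proposition 3, and let $\delta\to0$. ∎

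In this case, the asymptotically optimal rule has a short description. The defender chooses each destination with probability proportional to its mean attack time. It uses the period $\tau=\kappa bW\sqrt{2/(\mu H)}$. In a monitored period, an alarm at age $t$ deducts the fraction
$$\sqrt{\frac{2}{\mu H}}\,\Big(1-\frac t\tau\Big)$$
of the allowance held at the start of the period. Early alarms count more because an early intrusion lasts longer. This fraction does not depend on $\kappa$, on the migration cost or on the attack times.

## VI. Conclusion

When alarms respond linearly to attack effort, a committed defender can reduce the cost of MTD from order $H$ to order $H^{3/4}$, under both the Stackelberg and the guaranteed criterion. The leading constant separates into a detector term and a migration index. A rule with one real state variable, besides the current configuration, approaches the optimum, and no history-dependent strategy improves the leading term.

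Our results are asymptotic for a fixed system, and they assume that $\mu$ and $\kappa$ are known and independent of the configuration. Two questions remain open. The first is whether $\Gamma$ can be approximated to any accuracy in polynomial time. The second is whether the lower bound on $V_{\rm S}$ keeps its constant when the attacker's speed is limited.
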